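\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{Assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\allowdisplaybreaks

\begin{document}

\title{Estimating the Share of Context-Dependent Preferences:\\ A Comment on Cattaneo, Ma and Masatlioglu (2023)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{CMM} identify the shares of decision makers with stable and with context-dependent risk preferences from a kink in bundle choice probabilities. We ask how accurately these shares can be estimated. If the indifference loci of the two utility families are separated then, outside a knife-edge case, the shares are root-$n$ estimable from data that do not even link a person's two choices. If the loci meet at risk neutrality, we find the minimax rate. It depends on the shares themselves, it ranges from the parametric rate to a failure of uniform consistency, and observing bundles does not improve it.
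\end{abstract}

\section{Introduction}

\citet{CMM}, henceforth CMM, add context-dependent decision makers to the insurance choice model of \citet{BM}. A share $\alpha$ of the population uses one utility family in both contexts, a share $\beta$ uses another, and the remaining share $\tau=1-\alpha-\beta$ switches between them. The distributions $F$ and $G$ of the two risk parameters are unknown, as is the copula $C$ that joins them among the switchers.

CMM observe that a stable type creates a kink in the bundle choice probability. The kink lies on the type's \emph{indifference locus}, the curve of price pairs at which some member of that type is indifferent in both contexts. This identifies the shares, but it suggests that they are hard to estimate. With $s$ degrees of smoothness, a derivative can be estimated only at the rate $n^{-(s-1)/(2s+1)}$ \citep{Stone}, and without smoothness bounds a kink cannot be told from a sharp bend \citep{BeMo}. How accurately can the shares be estimated, and how much do bundles contribute?

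We answer these questions for two configurations of the loci. Under CMM's identification condition the loci are separated. We show that the shares then have a root-$n$, asymptotically normal estimator, unless the known endpoints of the supports line up in a particular way. The estimator needs only \emph{unlinked} data, meaning one sample of prices and choices from each context. It does not use the copula, and the two prices may be perfectly dependent.

If both families contain the risk-neutral agent, as expected utility and dual theory do, the loci meet. Let $\lambda$ be the ratio of their slopes at that point, and put
\[
\gamma=\frac{1}{\log\lambda}\,\log\frac{\alpha\beta}{(1-\alpha)(1-\beta)}.
\]
When one family's reservation prices span those of the other, and $F$ and $G$ have smoothness $s\ge1$, we show that the local minimax rate for each share is
\begin{equation}\label{eq:rates}
r_n(\gamma)\asymp
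\begin{cases}
n^{-1/2}, & \gamma>1/2,\\
(\log n/n)^{1/2}, & \gamma=1/2,\\
n^{-(s+\gamma)/(2s+1)}, & -1<\gamma<1/2,\\
n^{-(s-1)/(2s+1)}, & \gamma\le-1.
\end{cases}
\end{equation}
The upper bound uses unlinked data, while the lower bound holds for bundle data. The derivative rate can therefore be beaten exactly when $\gamma>-1$. At CMM's smoothness level, $s=1$, this is also the exact condition for locally uniform consistency.

The intuition is as follows. Take a person of the first type and move from her reservation price in one context to her reservation price in the other. Find the person of the second type who shares the latter price, move back to the first context, and repeat. If demand responses are summed along this chain with the right geometric weights, $F$ and $G$ cancel. With separated loci every chain is finite, and the sums are ordinary moments. With loci that meet, the chains accumulate at risk neutrality, and the weights behave like the distance from that point raised to the power $\gamma$.

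Several ingredients come from earlier work. \citet{HKS} show that a mixture whose weights move while its components stay fixed is only partially identified. \citet{JHS} add tail restrictions and obtain rates slower than root-$n$, and our estimator of $\kappa$ in Section~\ref{sec:meet} is a version of their tail ratio. Geometric inversion of a mixture appears in \citet{BMV}, and exponential moments of shifted components in \citet{KL}. Eliminating unknown distributions through moment restrictions is the idea of \citet{Bonhomme}. Identification by iterating toward a fixed point is used by \citet{GPV}, \citet{DF} and \citet{Torgovitsky}. Root-$n$ estimation of latent moments from binary choices goes back at least to \citet{Lewbel}, and \citet{KT} show how unbounded weights slow such estimators. Recently, \citet{KMMP} study identification of type shares from aggregate choices under qualitative restrictions. We know of no earlier rates or lower bounds for CMM's model.

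Section~\ref{sec:full} sets up the model and treats separated loci. Section~\ref{sec:meet} proves \eqref{eq:rates}. Section~\ref{sec:limited} allows for limited consideration, and Section~\ref{sec:conclusion} concludes.

\section{Estimation under Full Consideration}\label{sec:full}

\subsection{Model and Estimation Insight}

There are two contexts, $j=1,2$, each with two alternatives. At price $\mathsf x^j$, an agent using utility $U_\nu$ picks the first alternative when $\nu\le\mathcal V_j(\mathsf x^j)$. An agent using $U_\omega$ picks it when $\omega\le\mathcal W_j(\mathsf x^j)$. The cutoff functions are known and strictly monotone. We measure prices by $T^j=\mathcal W_j(\mathsf x^j)$ and write $a_j=\mathcal W_j\circ\mathcal V_j^{-1}$. The indicator of the first alternative is then $Y^j=1\{Z^j\le T^j\}$, where the reservation prices are
\[
(Z^1,Z^2)=
\begin{cases}
(a_1(\nu),a_2(\nu)),\quad \nu\sim F, & \text{with probability }\alpha,\\
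(\omega,\omega),\quad \omega\sim G, & \text{with probability }\beta,\\
(a_1(\nu),\omega),\quad (\nu,\omega)\sim C(F,G), & \text{with probability }\tau.
\end{cases}
\]
This is CMM's model. The two loci are the curve $(a_1,a_2)$ and the diagonal.

\begin{Assumption}\label{A1}
(i) The functions $a_1,a_2$ have continuous positive derivatives on $[0,\bar\nu]$.
(ii) The shares $\alpha,\beta$ are positive, $F$ and $G$ have continuous positive densities $f$ and $g$ on their known supports $[0,\bar\nu]$ and $[0,\bar\omega]$, and $C$ is continuously differentiable.
(iii) The data are $n$ independent copies of $(Y^1,T^1,Y^2,T^2)$, and prices are independent of preferences. Each $T^j$ has a continuous positive density $\varphi_j$ on its support $\mathcal T=[\underline t,\bar t]$, which contains $[0,\bar\omega]$ and the ranges of $a_1$ and $a_2$. \qed
\end{Assumption}

Write $\theta=(\alpha,\beta,F,G,C)$. For $s\ge1$, let $\|\cdot\|_s$ be the usual norm on the space $\mathcal C^s$ of functions with $\lfloor s\rfloor$ continuous derivatives, the last being H\"older of order $s-\lfloor s\rfloor$. Norms of distribution functions are taken on their supports. The neighborhood $\mathcal N_s(\theta_0,\epsilon)$ consists of the $\theta$ that satisfy Assumption~\ref{A1} and
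\[
\max\big\{|\alpha-\alpha_0|,\ |\beta-\beta_0|,\ \|F-F_0\|_s,\ \|G-G_0\|_s,\ \|C-C_0\|_\infty\big\}\le\epsilon.
\]
In upper bounds, the constants in $\lesssim$ are uniform over a small such neighborhood.

Let $F_j$ be the distribution function of $a_j(\nu)$. The demand curves $P_j(t)=\Prob[Y^j=1\mid T^j=t]$ are
\[
P_1=(1-\beta)F_1+\beta G,\qquad P_2=\alpha F_2+(1-\alpha)G.
\]
Define
\[
\kappa=\frac{\beta}{1-\alpha},\qquad \rho=\frac{\alpha\beta}{(1-\alpha)(1-\beta)}.
\]
Both equal one if $\tau=0$. If $\tau>0$, both lie in $(0,1)$, and they determine the shares smoothly:
\begin{equation}\label{eq:shares}
1-\beta=\frac{1-\kappa}{1-\rho},\qquad 1-\alpha=\frac\beta\kappa,\qquad \tau=(1-\alpha)(1-\kappa).
\end{equation}
Extend $S=a_1\circ a_2^{-1}$ to an increasing bijection of $\mathbb R$. Then $F_2=F_1\circ S$, and $G$ drops out of
\begin{equation}\label{eq:D}
D:=P_1-\kappa P_2=(1-\beta)(F_1-\rho F_1\circ S).
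\end{equation}
For $\tau>0$ this gives $(1-\beta)F_1=\sum_{k\ge0}\rho^kD\circ S^k$, and $G$ follows from $P_2$. The two numbers $(\rho,\kappa)$ and the two demand curves therefore determine $(\alpha,\beta,F,G)$.

All our estimators are built from integrals of the demand curves. Divide $\mathcal T$ into $\lceil n^{2/3}\rceil$ equal bins, and let $\hat P_j(t)$ be the mean of $Y^j$ in the bin containing $t$, or zero if that bin is empty. For every $w\in L^2(\mathcal T)$,
\begin{equation}\label{eq:L2}
\E\Big|\int w\,(\hat P_j-P_j)\Big|^2\lesssim\frac{\|w\|_2^2}{n},
\end{equation}
and for fixed $w$,
\begin{equation}\label{eq:linear}
\int w\,(\hat P_j-P_j)=\frac1n\sum_{i=1}^n\frac{w(T_i^j)}{\varphi_j(T_i^j)}\big(Y_i^j-P_j(T_i^j)\big)+o_\Prob(n^{-1/2}).
\end{equation}

To verify these, note that the probability of any empty bin is $o(1/n)$. On a bin $B$ with $N_B>0$ observations, $\hat P_j-P_j$ is the mean residual plus $O(n^{-2/3})$, because $P_j$ is Lipschitz. Given the prices, the mean residuals are independent and centered, with variances at most $1/N_B$. Since $\E[N_B^{-1};N_B>0]\lesssim1/(n|B|)$ and $(\int_Bw)^2\le|B|\int_Bw^2$, we get \eqref{eq:L2}. Next, Bernstein's inequality gives $\max_B|N_B/\E N_B-1|\to0$ in probability. For continuous $w$, the weights $n\int_Bw/N_B$ thus converge uniformly to $w/\varphi_j$, so the conditional variance of the remainder in \eqref{eq:linear} is $o_\Prob(1/n)$. The case of general $w$ follows from \eqref{eq:L2} by approximation in $L^2$.

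\subsection{Separated Indifference Loci}

Condition (4) of CMM, imposed on the support of $F$, requires $a_1>a_2$ on $[0,\bar\nu]$. We allow either strict ordering. The extension $S$ can then be chosen to be a $\mathcal C^1$ diffeomorphism without fixed points. There is a known $\mathcal C^1$ function $A$, with nonvanishing derivative, that solves Abel's equation $A\circ S=A+1$. To construct it, define $A$ between $0$ and $S(0)$, matching values and derivatives at the ends, and extend by the equation.

\begin{Assumption}\label{A2}
We have $a_1\ne a_2$ everywhere on $[0,\bar\nu]$. For some such $A$, one of the four numbers $A(a_2(0))$, $A(a_2(\bar\nu))$, $A(0)$, $A(\bar\omega)$ is not congruent modulo one to any of the other three. \qed
\end{Assumption}

The second requirement involves only known objects. Given the rest of the specification, it excludes at most a discrete set of values of $\bar\omega$.

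For real $z$, define
\[
\psi_z(t)=\big(2^{-k}e^{(z+2\pi\mathrm ik)A(t)}\big)_{k\ge0},\qquad u_F(z)=\int\psi_z\,dF_2,\qquad u_G(z)=\int\psi_z\,dG,
\]
as elements of $\ell^2$, viewed as a real Hilbert space. We claim that $u_F(z)$ and $u_G(z)$ are linearly independent. Apart from the factors $2^{-k}$, they list the Fourier coefficients of two nonzero measures on $\mathbb R/\mathbb Z$. These are the laws of $A(a_2(\nu))$ and $A(\omega)$, weighted by $e^{zA}$ and reduced modulo one. Each has a density that is continuous away from the images of its two support endpoints. At the point singled out in Assumption~\ref{A2}, one density has a nonzero jump and the other is continuous. The measures are therefore not proportional, which proves the claim.

Let $m_j(z)=\int\psi_z\,dP_j=\psi_z(\bar t)-\int_{\mathcal T}\psi_z'P_j$ and $\Psi(z,y)=m_1(z)-y\,m_2(z)$. Because $\psi_z\circ a_1=e^z\psi_z\circ a_2$,
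\[
\Psi(z,y)=\big[(1-\beta)(e^z-\rho)+\alpha(\kappa-y)\big]u_F(z)+(1-\alpha)(\kappa-y)\,u_G(z).
\]
Fix a compact rectangle containing $(\log\rho,\kappa)$ in its interior. The Gram matrix of $u_F$ and $u_G$ is nonsingular and continuous in $(z,F,G)$. Hence, on the rectangle,
\begin{equation}\label{eq:sep}
\|\Psi(z,y)\|\gtrsim|z-\log\rho|+|y-\kappa|,\qquad \Psi(\log\rho,\kappa)=0.
\end{equation}

Define $\hat\Psi$ by replacing $P_j$ with $\hat P_j$ in the second expression for $m_j$. Let $(\log\hat\rho,\hat\kappa)$ minimize $\|\hat\Psi\|$ over the rectangle. We apply \eqref{eq:L2} to each coordinate, together with the inequality
\begin{equation}\label{eq:sobolev}
\sup_z\|\phi(z)\|^2\lesssim\int\big(\|\phi(z)\|^2+\|\phi'(z)\|^2\big)\,dz
\end{equation}
on a compact interval. This gives $\E\sup\|\hat\Psi-\Psi\|^2\lesssim1/n$, and the same bound for the derivatives in $(z,y)$. At the minimizer, $\|\Psi\|\le2\sup\|\hat\Psi-\Psi\|$. By \eqref{eq:sep}, $(\hat\rho,\hat\kappa)$ has mean squared error $O(1/n)$.

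The Jacobian $\Gamma$ of $\Psi$ at the truth has the independent columns $\alpha\kappa u_F$ and $-\alpha u_F-(1-\alpha)u_G$. Expanding the first-order condition gives
\[
(\log\hat\rho-\log\rho,\ \hat\kappa-\kappa)^\top=-(\Gamma^*\Gamma)^{-1}\Gamma^*\hat\Psi(\log\rho,\kappa)+o_\Prob(n^{-1/2}).
\]
The leading term consists of integrals of the form \eqref{eq:linear}, so it is asymptotically normal.

Finally, $\tau=x_1x_2/(x_1+x_2-x_1x_2)$, where $x_1=1-\kappa$, $x_2=1-\rho/\kappa$ and $0/0=0$. Both partial derivatives of this function are bounded by one on $[0,1]^2$. Define $\hat\tau$ by plugging in estimates of $x_1$ and $x_2$ truncated to $[0,1]$. We have proved the following.

\begin{thm}\label{T1}
Let Assumptions~\ref{A1} and~\ref{A2} hold at $\theta_0$. For small $\epsilon$, $\sup_{\mathcal N_1(\theta_0,\epsilon)}\E(\hat\tau-\tau)^2=O(1/n)$, including when $\tau_0=0$. If $\tau_0>0$, the two demand curves identify $(\alpha,\beta,F,G)$, and the estimators of the shares obtained from \eqref{eq:shares} are root-$n$ consistent and asymptotically normal. \qed
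\end{thm}

In particular, the stability assumption of \citet{BM} can be tested against shares of order $n^{-1/2}$ without observing anyone in both contexts.

The endpoint condition cannot simply be dropped. If $a_2(\nu)$ has law $G$, an agent of the first type behaves like a switcher with the comonotone copula, so part of $\alpha$ can be moved into $\tau$. Every copula is the uniform limit of its Bernstein polynomials, which are themselves copulas \citep{SS}. The move can thus be made within Assumption~\ref{A1} with an arbitrarily small effect on the choice probabilities, and no estimator is uniformly consistent.

\section{Estimation when the Loci Meet at Risk Neutrality}\label{sec:meet}

\begin{Assumption}\label{A3}
The functions $a_1,a_2$ are infinitely differentiable, with ranges inside $(0,\bar\omega)$. They coincide at $\nu=0$ and nowhere else, and $\lambda:=a_1'(0)/a_2'(0)\ne1$. Also, $\tau>0$. \qed
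\end{Assumption}

For an example, let the claim probability be $p$ and the deductibles be $d^H>d^L$. Write $\operatorname{expit}$ for the inverse of $\operatorname{logit}$. To obtain the lower deductible, an agent with constant absolute risk aversion $\nu$ will pay
\[
\int_{d^L}^{d^H}\operatorname{expit}(\operatorname{logit}p+\nu x)\,dx.
\]
A dual theory agent who multiplies the claim odds by $e^{\omega-1}$ will pay $(d^H-d^L)\operatorname{expit}(\operatorname{logit}p+\omega-1)$. Hence $a_j(0)=1$, and $a_j'(0)$ is the average deductible in context $j$. With menus $\{1000,500\}$ and $\{500,250\}$ and a common $p$, we have $a_1(\nu)=a_2(2\nu)$. The conditions on $a_1,a_2$ then hold for large $\bar\omega$, with $\lambda=2$.

We first simplify the coordinates. A smooth map of the line with a fixed point at which its derivative lies in $(0,1)$ is smoothly conjugate to its linear part near that point \citep{Sternberg}. Apply this to whichever of $a_1\circ a_2^{-1}$ and $a_2\circ a_1^{-1}$ contracts toward $a_1(0)$. Extend the conjugacy to the domain of that map by iteration, and then to a smooth increasing diffeomorphism of $\mathbb R$. After relabeling $T^j$, $\omega$ and $\nu$, we may assume that
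\[
\nu\in[0,1],\qquad a_1(\nu)=\lambda\nu,\qquad a_2(\nu)=\nu.
\]
The support $J$ of $\omega$ now contains $[0,L]$ in its interior, where $L=\max\{1,\lambda\}$. The relabeling is known, and it replaces the norms by equivalent ones. With $H=(1-\beta)F$, equation \eqref{eq:D} becomes
\begin{equation}\label{eq:D2}
D(t)=H(t/\lambda)-\rho H(t),\qquad \rho=\lambda^\gamma.
\end{equation}

Let $F,G\in\mathcal C^s$, and set
\[
h=n^{-1/(2s+1)},\qquad r_n(z)^2=\frac1n\int_h^1t^{2\max\{z,-1\}-2}\,dt.
\]
Then $r_n(\gamma)$ has the order shown in \eqref{eq:rates}.

\subsection{Upper Bound from Unlinked Data}

For $t\le0$ we have $P_1=\kappa P_2$. Let $\hat\kappa$ be $\int_{\underline t}^0\hat P_1/\int_{\underline t}^0\hat P_2$, truncated to $[0,1]$, and put $\hat D=\hat P_1-\hat\kappa\hat P_2$. By \eqref{eq:L2}, $\E(\hat\kappa-\kappa)^2\lesssim1/n$, and \eqref{eq:L2} also holds for $\hat D-D$. It remains to estimate $\rho$.

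Suppose first that $\gamma>-1$. By \eqref{eq:D2}, for $z>-1$,
\[
\Phi(z):=\int_0^Lt^z\,dD(t)=(\lambda^z-\rho)\int_0^1t^z\,dH(t).
\]
The last integral is positive, so $\gamma$ is the only zero of $\Phi$, and it is simple. Since $D(0)=0$ and $D(L)=1-\kappa$, integration by parts gives
\begin{equation}\label{eq:parts}
\Phi(z)=L^z(1-\kappa)-\int_h^Lzt^{z-1}D(t)\,dt+\int_0^h(t^z-h^z)D'(t)\,dt.
\end{equation}

Let $K_z$ be the polynomial of degree at most $\lfloor s\rfloor$ such that $\int_0^1K_z\phi=\int_0^1(x^z-1)\phi'(x)\,dx$ for all polynomials $\phi$ of degree at most $\lfloor s\rfloor$. Its coefficients are smooth in $z>-1$. Define
\[
w_z(t)=\begin{cases}h^{z-1}K_z(t/h),&0\le t\le h,\\-zt^{z-1},&h<t\le L,\end{cases}
\qquad \hat\Phi(z)=L^z(1-\hat\kappa)+\int_0^Lw_z\hat D.
\]
On $[0,h]$, the weight $w_z$ reproduces the last term of \eqref{eq:parts} exactly for the Taylor polynomial of $D$ at $0+$. The Taylor remainder is $O(t^s)$ and its derivative is $O(t^{s-1})$, so the approximation error is $O(h^{s+z})$. Moreover, $h^{s+z}\lesssim r_n(z)$ and $\|w_z\|_2^2\lesssim nr_n(z)^2$. Each derivative in $z$ multiplies these bounds on the error and on $\|w_z\|_2$ by at most $O(\log n)$. Uniformly on compact subsets of $(-1,\infty)$, therefore,
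\[
\E\big|\hat\Phi^{(i)}(z)-\Phi^{(i)}(z)\big|^2\lesssim(\log n)^{2i}\,r_n(z)^2\to0,\qquad i=0,1,2.
\]

By \eqref{eq:sobolev}, $\hat\Phi$ and $\hat\Phi'$ converge in probability, uniformly on such sets. Among the zeros of $\hat\Phi$ with $\lambda^z\le1$, let $\hat\gamma$ be the one closest to the origin. With probability tending to one, it exists and lies in a small interval around $\gamma$ on which $|\hat\Phi'|$ is bounded away from zero. Hence
\[
|\hat\gamma-\gamma|\lesssim|\hat\Phi(\gamma)|=O_\Prob(r_n(\gamma)).
\]
The same rate holds for $\hat\rho=\lambda^{\hat\gamma}$ and, by \eqref{eq:shares}, for the shares. The bandwidth does not depend on $\gamma$.

A second estimator works for every $\gamma$. By \eqref{eq:D2}, $D'$ jumps by $\rho H'(1-)$ at $t=1$ and by $-H'(1-)/\lambda$ at $t=\lambda$. The ratio of the jumps is $-\lambda\rho$, so $\rho$ is always identified. Choose a polynomial $K$ with $\int_0^1K\phi=\phi'(0)$ for polynomials $\phi$ of degree at most $\lfloor s\rfloor$. At $t\in\{1,\lambda\}$, estimate $D'(t\pm)$ by
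\[
\pm h^{-2}\int_0^hK(x/h)\hat D(t\pm x)\,dx.
\]
The approximation error is $O(h^{s-1})$, and the sampling error is $O_\Prob(n^{-1/2}h^{-3/2})=O_\Prob(h^{s-1})$. The resulting shares, truncated to $[0,1]$, have error $O_\Prob(r_n(-1))$.

\subsection{Lower Bound for Bundle Data}

Fix $\theta=\theta_0$ and $\epsilon\in(0,1)$. We use Le Cam's two-point method \citep[Chapter 2]{Tsybakov}. If two sample laws are within $1/3$ in total variation, then under one of them any estimator errs by at least half the distance between the two targets, with probability at least $1/3$.

For $\gamma>1/2$, increase $\alpha$ and $\beta$ by $c/\sqrt n$ and keep $(F,G,C)$ fixed. Even if types were observed, the Kullback--Leibler divergence between the samples would be $O(c^2)$. Taking $c$ small settles this case.

Now let $\gamma\le1/2$ and $\gamma\ne-1$, and write $\gamma_*=\max\{\gamma,-1\}$. Below, $c>0$ is small, $n$ is large, and constants do not depend on $c$ or $n$. Set
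\[
(\delta,b,\ell)=
\begin{cases}
\big(ch^{s+\gamma_*},\ h,\ 1\big),&\gamma<1/2,\\
\big(c\sqrt{\log n/n},\ h^{1/2},\ \tfrac14\log(1/h)\big),&\gamma=1/2.
\end{cases}
\]
Let $\tilde\rho=\rho+\delta=\lambda^{\tilde\gamma}$, and define $(\tilde\alpha,\tilde\beta,\tilde\tau)$ from $(\tilde\rho,\kappa)$ by \eqref{eq:shares}. Each share moves by an amount of exact order $\delta\asymp c\,r_n(\gamma)$. We construct distributions and copulas that conceal this change.

\paragraph{Step 1: An exact solution away from zero.}
For $t>0$, define
\[
E(t)=
\begin{cases}
\delta\sum_{i\ge1}\tilde\rho^{\,i-1}H(\lambda^it),&\lambda>1,\\[3pt]
\beta-\tilde\beta+\delta\sum_{i\ge0}\tilde\rho^{\,-i-1}\big[1-\beta-H(\lambda^{-i}t)\big],&\lambda<1.
\end{cases}
\]
Since $(1-\tilde\rho)(\beta-\tilde\beta)=\delta(1-\beta)$, in both cases
\begin{equation}\label{eq:E}
E(t/\lambda)-\tilde\rho E(t)=\delta H(t),\qquad E=\beta-\tilde\beta\ \text{ on }[1,\infty).
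\end{equation}
Replacing $(H,\rho)$ by $(H+E,\tilde\rho)$ would thus leave $D$ unchanged on $(0,\infty)$.

Put $\Lambda=\max\{\lambda,1/\lambda\}$ and $t_k=\Lambda^{-k}$. In either series, term $i$ has argument $\Lambda^it$ and a coefficient of order $\delta\Lambda^{i\tilde\gamma}$. On $[t_{k+1},t_k]$, the terms with $i\le k$ are in $\mathcal C^s$ and the others are constant. Since $\tilde\gamma<0$ when $\lambda>1$ and $\tilde\gamma>0$ when $\lambda<1$, summing shows that, for $t_k\gtrsim h$,
\begin{equation}\label{eq:Ebound}
\|E(t_k\,\cdot)\|_{s}\ \lesssim\ \delta\sum_{i=0}^k\Lambda^{i\tilde\gamma}\Lambda^{i-k}\ \lesssim\ \delta t_k^{-\gamma_*}\qquad\text{on }[1/\Lambda,1].
\end{equation}
In the last step, $\delta\log n\to0$ if $\gamma>-1$, so that $t_k^{\tilde\gamma}\asymp t_k^\gamma$. If $\gamma<-1$, then $\tilde\gamma$ stays below $-1$ and away from it. The function $E$ is continuous. Only term $k$ fails to be smooth at $t_k$, so the $i$th derivative of $E$ jumps there by $O(\delta t_k^{-\tilde\gamma-i})$, for $1\le i\le\lfloor s\rfloor$.

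\paragraph{Step 2: Smooth distributions.}
Let $\chi_0$ be smooth and nondecreasing, equal to zero on $(-\infty,0]$ and to one on $[1,\infty)$. Put $\chi(t)=\chi_0(\log(t/b)/\ell)$, and set $\chi E=0$ for $t\le0$.

At each $t_k>b$ with $k\ge1$, we remove the derivative jumps of $\chi E$ by adding a \emph{patch} on $[t_k-h',t_k]$, where $h'=(1-1/\Lambda)h/2$. The patch is a polynomial in $t-t_k$, without constant term and with the jumps as its derivatives at $t_k$, multiplied by a smooth cutoff of width $h'$ that equals one near $t_k$. Its height is $O(M_k)$ and its $\mathcal C^s$ norm is $O(M_kh^{-s})$, where $M_k=\delta ht_k^{-\tilde\gamma-1}$. Because $\gamma\neq-1$, summing the geometric series gives
\[
\sum_kM_k\lesssim\delta hb^{-\gamma_*-1}\lesssim ch^s.
\]
The sum $q$ of the patches therefore satisfies $\|q\|_2\lesssim ch^{s+1/2}=c/\sqrt n$.

Let $e=\chi E+q$. By \eqref{eq:Ebound}, its $\mathcal C^s$ norm on each $[t_{k+1},t_k]$ is $O(\delta b^{-\gamma_*-s}+c)=O(c)$. The derivatives agree at the knots, and the lengths of these intervals decrease geometrically, so $\|e\|_s\lesssim c$ on $[0,1]$. Define $\tilde F=(H+e)/(1-\tilde\beta)$.

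Next consider, on $J$, the function
\[
\Delta:=\alpha F-\tilde\alpha\tilde F=-(\delta H+\tilde\rho e)/\kappa.
\]
Its derivatives can jump only at $0$ and $1$, and only by $O(\delta)$. If $\lambda<1$, there is no jump at $1$, because \eqref{eq:E} makes $\Delta$ constant on $[\lambda,\infty)$. Remove the jumps with a patch on $[0,h']$ and, if $\lambda>1$, another on $[1-h',1]$. Call their sum $R_2$. Since $\delta h\lesssim ch^s$, these patches have $\mathcal C^s$ norm $O(c)$, and $\|R_2\|_2\lesssim c/\sqrt n$. Define
\[
(1-\tilde\alpha)\tilde G=(1-\alpha)G+\Delta+R_2.
\]
Both $\tilde F$ and $\tilde G$ have total mass one, and $\|\tilde F-F\|_s+\|\tilde G-G\|_s\lesssim c$. For small $c$, they have continuous positive densities on the original supports.

By construction, $\tilde P_2-P_2=R_2$. By \eqref{eq:D2} and \eqref{eq:E}, $R_1:=\tilde P_1-P_1$ is given by
\[
R_1(t)=[\chi(t/\lambda)-\chi(t)]E(t/\lambda)-\delta[1-\chi(t)]H(t)+q(t/\lambda)-\tilde\rho q(t)+\kappa R_2(t).
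\]
For either choice of $(\delta,b,\ell)$, the squared $L^2$ norms of the first two terms are bounded by a multiple of
\[
\frac{\delta^2}{\ell^2}\int_{b/\Lambda}^{\Lambda b\exp(\ell)}t^{-2\gamma_*}\,dt+\delta^2b^3\exp(3\ell)\ \lesssim\ \frac{c^2}{n}.
\]
Thus $R_1$ and $R_2$ vanish outside $[0,\lambda]$, have Lipschitz constants $O(c)$, and satisfy
\begin{equation}\label{eq:R}
\|R_1\|_2+\|R_2\|_2\lesssim c/\sqrt n.
\end{equation}

\paragraph{Step 3: Copulas that conceal the change.}
The two specifications put different masses on the loci. We place switchers on the loci to make up the difference. Let $\Pi$ be the law of the switchers' reservation prices under $\theta$, and let $\eta=\epsilon/10$. Let $\sigma$ be the sum of three measures:
\begin{itemize}
\item the measure with density $\max\{\alpha f,\tilde\alpha\tilde f\}$ along $\nu\mapsto(\lambda\nu,\nu)$;
\item the measure with density $\max\{\beta g,\tilde\beta\tilde g\}$ along $\omega\mapsto(\omega,\omega)$;
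\item the measure $(1-\eta)\tau\Pi$.
\end{itemize}
Let $\xi_j$ be $dP_j$ minus the $j$th marginal of $\sigma$. Then $\xi_2$ has density $\eta\tau g-O(c)$ on $J$, and $\xi_1$ has density $\eta\tau f(t/\lambda)/\lambda-O(c)$ on $[0,\lambda]$. Outside $[0,\lambda]$, $R_1=0$ forces $\tilde\beta\tilde g=\beta g$, so $\xi_1$ vanishes there. For small $c$, both densities are bounded away from zero on these intervals. The two measures have the same mass $|\xi_1|$, so
\[
\mu=\sigma+\xi_1\otimes\xi_2/|\xi_1|
\]
is a probability measure with marginals $P_1$ and $P_2$.

Using a fixed smooth partition of unity, write $R_1=R_-+R_+$, with $R_-$ supported in $[0,2\lambda/3]$ and $R_+$ in $[\lambda/3,\lambda]$. Let $Q_-$, $Q_0$ and $Q_+$ be the uniform distributions on $J\cap(-\infty,0)$, $[0,\lambda]$ and $J\cap(\lambda,\infty)$. Set
\[
\tilde\mu=\mu+dR_-\otimes Q_-+dR_+\otimes Q_++Q_0\otimes dR_2.
\]
The added terms have densities $O(c)$ on $[0,\lambda]\times J$, so $\tilde\mu\ge\sigma$ for small $c$. The marginals of $\tilde\mu$ are $\tilde P_1$ and $\tilde P_2$.

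Subtract from $\tilde\mu$ the two stable types of the new specification. The remainder is nonnegative and has marginals $\tilde\tau\tilde F(\cdot/\lambda)$ and $\tilde\tau\tilde G$. By Sklar's theorem, it describes the switchers under some copula. The same holds for $\mu$ and the original specification. Both remainders dominate $(1-\eta)\tau\Pi$, so after normalization they are within $\eta+O(c)$ of $\Pi$ in total variation. Their copulas are therefore within $3\eta+O(c)$ of $C$ in the supremum norm.

\paragraph{Step 4: Distance between the samples.}
At prices $(t,t')$, each bundle corresponds to a cell $B\times B'$ of reservation prices. Here $B$ is $(-\infty,t]$ or its complement, and $B'$ is defined likewise from $t'$. The three added terms change the probability of the cell by
\[
\pm R_-(t)Q_-(B'),\qquad \pm R_+(t)Q_+(B'),\qquad \pm Q_0(B)R_2(t').
\]
Whenever one of these is nonzero, $\mu(B\times B')$ is at least a constant times its $Q$ factor:
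\begin{itemize}
\item For the first, $t\in[0,2\lambda/3]$. Use the diagonal part of $\sigma$ if $B=(-\infty,t]$, and $\xi_1\otimes\xi_2$ otherwise.
\item For the second, $t\in[\lambda/3,\lambda]$. Use the diagonal part if $B=(t,\infty)$, and $\xi_1\otimes\xi_2$ otherwise.
\item For the third, $t'\in[0,\lambda]$, so $\xi_2(B')\gtrsim1$ and $\xi_1\otimes\xi_2$ suffices.
\end{itemize}
The $\chi^2$ divergence between the two distributions of the chosen bundle is therefore $O(R_1(t)^2+R_2(t')^2)$. Averaging this bound over prices involves only the marginal densities $\varphi_j$. By \eqref{eq:R}, the Kullback--Leibler divergence between the two samples is $O(c^2)$. By Pinsker's inequality, their total variation distance is below $1/6$ for small $c$.

Finally, replace the two copulas by their Bernstein polynomials. As the degree grows, the choice probabilities converge uniformly. For each $n$ we can thus keep the total variation distance below $1/3$, with both specifications in $\mathcal N_s(\theta_0,\epsilon)$.

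If $\gamma_0=-1$, apply the construction at a fixed nearby point with $\gamma<-1$, where $r_n$ is the same. Together with the upper bounds, this proves the main result.

\begin{thm}\label{T2}
Let Assumptions~\ref{A1} and~\ref{A3} hold at $\theta_0$, with $F_0,G_0\in\mathcal C^s$ and $s\ge1$.
\begin{itemize}
\item[(a)] For small $\epsilon$, the three shares can be estimated from unlinked data, uniformly over $\theta\in\mathcal N_s(\theta_0,\epsilon)$, with error $O_\Prob(r_n(\gamma))$ if $\gamma_0>-1$ and with error $O_\Prob(r_n(\gamma_0))$ if $\gamma_0\le-1$.
\item[(b)] For every $\epsilon>0$ there is $c>0$ such that, for all large $n$,
\[
\inf_{\hat\tau}\ \sup_{\theta\in\mathcal N_s(\theta_0,\epsilon)}\Prob_\theta\big[|\hat\tau-\tau|\ge c\,r_n(\gamma_0)\big]\ge\frac13,
\]
where the infimum is over all estimators based on bundle data. The same holds for $\alpha$ and $\beta$. If $\gamma_0>-1$, the supremum may be restricted to shares within $1/\log n$ of those of $\theta_0$, where $r_n(\gamma)\asymp r_n(\gamma_0)$. \qed
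\end{itemize}
\end{thm}

Return to the deductible example, with $\alpha=\beta=0.4$ and $s=1$. Then $\rho=4/9$ and $\gamma\approx-1.17$. The share of switchers is identified, but no estimator of it is uniformly consistent on any neighborhood of the truth. If the two menus are exchanged, then $\gamma\approx1.17$, and the same share is root-$n$ estimable.

\section{Estimation with Limited Consideration}\label{sec:limited}

As in Assumption 2 of CMM, suppose that the consideration set is a product of nonempty subsets of the two menus. It is drawn from an unknown measure $\mathcal O$, independently of types, preferences and prices. Let $\pi_j$ be the probability that both alternatives are considered in context $j$, and let $o_j$ be the probability that only the first is. Under narrow bracketing, the observed demand curves are
\[
P_j^\circ=o_j+\pi_jP_j.
\]

Suppose that the range of reservation prices lies in the interior of $\mathcal T$. Then $P_j^\circ$ equals $o_j$ on a known interval at the bottom of $\mathcal T$, and $o_j+\pi_j$ on one at the top. Averaging the binned estimator $\hat P_j^\circ$ over these intervals gives $\hat o_j$ and $\hat\pi_j$, to which \eqref{eq:L2} and \eqref{eq:linear} apply. For $\hat P_j=(\hat P_j^\circ-\hat o_j)/\hat\pi_j$,
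\[
\hat P_j-P_j=\frac{(\hat P_j^\circ-P_j^\circ)-(\hat o_j-o_j)-(\hat\pi_j-\pi_j)P_j}{\hat\pi_j}.
\]
If $\pi_j>0$, then \eqref{eq:L2} continues to hold on the event $\{\hat\pi_j\ge\pi_j/2\}$, whose complement has probability $O(1/n)$. Each fixed integral also remains asymptotically linear. These are the only properties of $\hat P_j$ used in the upper bounds.

In the other direction, the data can be generated from full-consideration data by drawing consideration sets independently. This cannot increase total variation distance, so the lower bounds persist.

\begin{thm}\label{T3}
Fix $\mathcal O$ with $\pi_1,\pi_2>0$, and let the range of reservation prices lie in the interior of $\mathcal T$. Then Theorems~\ref{T1} and~\ref{T2} hold under limited consideration, with estimators that do not require knowledge of $\mathcal O$. \qed
\end{thm}

CMM's kink measures $\alpha$ multiplied by the probability of full attention. Theorem~\ref{T3} applies even when that probability is zero, so that nobody compares alternatives in both contexts and the kink is absent.

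\section{Conclusion}\label{sec:conclusion}

CMM identify context-dependent preferences from the joint behavior of choices across contexts. In the two configurations studied here, the separate demand curves already attain the best possible rate for the type shares. That rate is parametric when the loci are separated. When they meet, it is governed by the smoothness and by a single exponent, which the design of the menus can change.

Our estimators rely on CMM's assumption that switchers draw their parameters from the same marginals as the stable types, which the kink argument can do without. Our lower bound uses their class of continuously differentiable copulas. We have not determined whether a known bound on the copula's derivatives would allow bundle data to improve the rate.

\end{document}
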